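# The Gittins Index Theorem by a Single Change of Rewards

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A short proof is given of Theorem 1 of Whittle (1980). The setting is that of finitely many independent Markov projects with arbitrary state spaces, bounded rewards, strict discounting, a retirement option and a finite or infinite horizon for each project. The theorem states that the index rule is optimal, and expresses the maximal reward as the integral of a product of one-project terms. One change of rewards produces a process in which no step is profitable and the action prescribed by the rule is free. A free step is best taken at once, and optimality follows. The integral is then obtained by differentiation.

*Keywords*: BANDIT PROCESSES; GITTINS INDEX; RETIREMENT OPTION; DYNAMIC PROGRAMMING

## 1. INTRODUCTION

In the multi-armed bandit problem one of $N$ projects is engaged at each step. It pays a reward and changes state, while the others stand still. The difficulty is that a project which pays badly now may lead to states which pay well. Gittins and Jones (1974) showed that this prospect can be summarized by an index, calculated for each project separately: expected discounted reward is maximized by always engaging a project of greatest index. Whittle (1980) added the option of retiring for a lump sum, and obtained both the index rule and a formula for the maximal reward.

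There are now many proofs; see Frostig and Weiss (2016) and Scully and Terenin (2025). Three are notably short.

* Whittle conjectures the formula and verifies it by partial integration against a Stieltjes measure. Scully and Terenin recast this verification in terms of random "surrogate values".
* Weber (1992) charges each project the running minimum of its index. He shows that the charges bound the expected rewards through all their successive reductions, however the projects are interleaved, and then maximizes the charges by a rearrangement.
* Tsitsiklis (1994) shows that a state of greatest reward rate deserves top priority, eliminates that state, and repeats. This requires finite state spaces and an enlargement of the model to semi-Markov projects.

The proof given here runs as follows. Shift the rewards so that the greatest of the present indices is zero. Replace the reward for each step by minus the loss which that step would cause if the only alternative were to retire for nothing. This lowers the return of no policy, and preserves the return of any policy which never leaves a project of positive index. In the new process no step is profitable, and projects of non-negative index are free. A free step only postpones costs, and so is optimal. Hence some optimal policy for the new process starts with the project of greatest index and never leaves a project of positive index. That policy must be optimal for the old process too.

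The saving comes from the fact that *the new process never has to be solved*. Weber's comparison problem is solved completely, for which his charges must follow the indices down through all their levels. Tsitsiklis likewise descends through all the states. Here one level is enough, and only two single steps are ever interchanged. There is no running minimum, rearrangement, induction on states or horizons, or value function to be guessed.

The ingredients have precedents. Lemma 3 is essentially the first step of Tsitsiklis (1994). The use of a bound which is exact for policies that do not interrupt a profitable project is Weber's idea. The greatest present index serves as a benchmark in the interchange proof of Varaiya, Walrand and Buyukkoc (1985), and a sum of separate retirement values serves as a bound in Tsitsiklis (1986). Changing rewards by a potential is a standard device (see Ng, Harada and Russell, 1999), and differentiating in the retirement reward is Whittle's idea. What I have not seen elsewhere is the reduction of the whole theorem to Lemma 3 by one change of rewards. No result of these papers is assumed below.

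## 2. PRELIMINARIES

This section contains the model and the standard facts about it, with proofs for completeness.

Project $i$ has a state $x_i$ in a measurable space, a Markov transition kernel $P_i$, and a measurable reward satisfying

$$k(1-\beta)\le R_i(x_i)\le K(1-\beta),$$

where $0\le\beta<1$ is the discount factor. It may be engaged at most $s_i$ times, where $0\le s_i\le\infty$. Like Whittle, we can count the number of uses remaining as part of the state $x_i$, and we do so throughout. An exhausted project cannot be engaged. In exhausted states only, we let $P_i$ be the identity and put $R_i=-\infty$, which merely removes the project from the maxima below.

Write $x=(x_1,\dots,x_N)$, and regard functions of $x_i$ as functions of $x$. The kernel $P_i$ acts on bounded measurable functions of $x$ through the $i$th coordinate, so that $P_iP_j=P_jP_i$ by Fubini's theorem. Put

$$L_if=R_i+\beta P_if .$$

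A policy $\pi$, possibly randomized and history-dependent, engages projects $i(0),i(1),\dots$ and retires at a time $T\le\infty$ for a reward $M$. Its return from $x(0)=x$ is

$$V_\pi(x,M)=E\Big[\sum_{t<T}\beta^tR_{i(t)}(x(t))+\beta^TM\Big], \tag{1}$$

terms in $\beta^T$ being zero when $T=\infty$. Let $F(x,M)=\sup_\pi V_\pi(x,M)$.

For any bounded measurable $f$, the sum $\sum_{t<T}\{\beta^{t+1}f(x(t+1))-\beta^tf(x(t))\}$ telescopes to $\beta^Tf(x(T))-f(x)$. Taking expectations, with each term conditioned on the history and action at time $t$, we can therefore rewrite (1) as

$$V_\pi(x,M)=f(x)+E\Big[\sum_{t<T}\beta^t(L_{i(t)}f-f)(x(t))+\beta^T\{M-f(x(T))\}\Big]. \tag{2}$$

**Lemma 1.** *For each $M$ the function $F$ is bounded and measurable, and*

$$F=\max\big(M,\ \max_iL_iF\big). \tag{3}$$

*A policy which always takes a maximizing action in (3) is optimal. Conversely, if a policy optimal from $x$ begins with a given action, then that action is maximizing at $x$.*

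*Proof.* The right-hand side of (3) defines a contraction on the bounded measurable functions with the supremum norm, and so has a fixed point $f$. For this $f$ no term inside the expectation in (2) is positive, and all vanish if the policy always takes a maximizing action (the first such, say). Hence $f=F$, and such policies are optimal. For any optimal policy the term belonging to time zero must vanish. ∎

Let $\phi_i(x_i,m)$ be the maximal return when project $i$ is the only project and the retirement reward is $m$. By Lemma 1,

$$\phi_i=\max(m,L_i\phi_i). \tag{4}$$

The *index* of the project is

$$M_i=M_i(x_i)=\inf\{m:\phi_i(x_i,m)=m\},$$

which is $-\infty$ if the project is exhausted. Gittins' own index is $(1-\beta)M_i$.

**Lemma 2.** *The functions $F(x,m)$ and $\phi_i(x_i,m)$ are convex in $m$, have difference quotients in $[0,1]$, and equal $m$ for $m\ge K$. Moreover*

$$\phi_i=m\ \text{ if and only if }\ m\ge M_i,\qquad\quad \phi_i=L_i\phi_i\ \text{ if }\ m\le M_i. \tag{5}$$

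*Proof.* Each $V_\pi(x,m)$ is affine in $m$ with slope in $[0,1]$, and is at most $\max(K,m)$. Immediate retirement returns $m$. This gives the first sentence. Thus $\phi_i-m$ is non-negative, continuous and non-increasing, which gives the first part of (5), and with it the measurability of $M_i$. The second part follows from (4) for $m<M_i$, and by continuity for $m=M_i$. ∎

## 3. A CHANGE OF REWARDS, AND ITS CONSEQUENCES

We begin with the easy case, in which there is nothing to be gained and a free step is on offer.

**Lemma 3.** *Suppose that $M\le0$ and that $R_j\le0$ for all projects and all states. Then $F=L_iF$ wherever $R_i=0$.*

*Proof.* Let $h=F-\beta P_iF$. On the set where $R_i=0$ we have $h=F-L_iF\ge0$; let $H$ be the supremum of $h$ there. Consider a point of this set. If $F=M$ at this point, then $h\le M-\beta M\le0$. If $F=L_iF$, then $h=0$. Otherwise $F=L_jF$ at this point for some $j\ne i$. Since $F\ge L_jF$ everywhere, we then have

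$$h\le L_jF-\beta P_iL_jF=(1-\beta)R_j+\beta P_jh\le\beta H,$$

because $P_j$ commutes with $P_i$ and leaves $x_i$ unchanged. Hence $H\le\beta H$, and $H=0$. ∎

Now let the rewards be general again, and define

$$u_j(x_j)=\phi_j(x_j,0),\qquad \tilde R_j=L_ju_j-u_j .$$

By (4) and (5),

$$u_j\ge0,\ \text{ with equality if } M_j\le0;\qquad\quad \tilde R_j\le0,\ \text{ with equality if } M_j\ge0. \tag{6}$$

The *reduced process* has rewards $\tilde R_j$ in place of $R_j$, with the same transitions and the same retirement reward. These rewards are bounded off the exhausted states, so Lemma 1 applies to it, as does Lemma 3 when $M\le0$. Denote its returns by $\tilde V_\pi$. The word "index" will always refer to the original process.

Call a policy *persistent* if under it no idle project ever has positive index. All projects count as idle on retirement.

**Lemma 4.** *If no project has positive index initially, then $V_\pi\le\tilde V_\pi$ for every policy $\pi$, with equality if $\pi$ is persistent.*

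*Proof.* Take $f=\sum_ju_j$ in (2). Then $f$ vanishes at the initial state, and

$$L_if-f=\tilde R_i-(1-\beta)\sum_{j\ne i}u_j,\qquad\quad M-f=M-\sum_ju_j .$$

By (6) these are at most $\tilde R_i$ and $M$ respectively, with equality when no idle project has positive index. ∎

## 4. OPTIMALITY OF THE INDEX RULE AND EVALUATION OF THE REWARD

The *index rule* engages a project of greatest index if that index exceeds $M$, and otherwise retires. Ties between projects may be broken in any way. A prime will denote the right derivative with respect to the retirement reward, which exists by Lemma 2. Since the state includes the horizons $s_i$, the following is Whittle's Theorem 1 in both its finite-horizon and its infinite-horizon form.

**Theorem.** *In the model of Section 2, for every state $x$ and every real $M$, the index rule is optimal and*

$$F(x,M)=K-\int_M^K\prod_{i=1}^N\phi_i'(x_i,m)\,dm. \tag{7}$$

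*Proof.* Fix $x$, and an action $a$ permitted by the rule at $x$. By Lemma 1, the rule is optimal if we can always find an optimal policy from $x$ which begins with $a$.

Subtracting $(1-\beta)c$ from every reward and $c$ from the retirement reward lowers every return (1) by $c$, and hence lowers every index by $c$. We may therefore suppose that at $x$

$$\max(M,M_1,\dots,M_N)=0 .$$

Let $\pi^*$ be the following policy. Begin with $a$. At each later step, stay with the project just engaged if its index is positive, and otherwise take the first maximizing action for the reduced process. No index is positive initially, and idle projects do not move, so $\pi^*$ is persistent.

Every action of $\pi^*$ is maximizing for the reduced process. If $a$ is retirement, then $M=0$, and no reduced return exceeds zero. Otherwise $a$ engages a project of index zero, and each decision to stay engages one of positive index. These steps have reduced reward zero by (6), and so are maximizing by Lemma 3. The remaining actions are maximizing by definition.

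Thus $\pi^*$ is optimal for the reduced process, and Lemma 4 gives, for every policy $\pi$,

$$V_\pi\le\tilde V_\pi\le\tilde V_{\pi^*}=V_{\pi^*}.$$

This proves that the index rule is optimal.

To obtain (7), return to the unshifted rewards, fix $M$, and consider the bounded measurable function

$$e(x)=F'(x,M)-\prod_j\phi_j'(x_j,M).$$

If no index at $x$ exceeds $M$, then $F(x,m)$ and all the $\phi_j(x_j,m)$ equal $m$ for $m\ge M$, so $e(x)=0$. Otherwise let project $i$ have the greatest index. For $M\le m<M_i$ we have at $x$ both $F=L_iF$, by what has just been proved, and $\phi_i=L_i\phi_i$, by (5). Differentiation at $m=M$, justified by bounded convergence and Lemma 2, gives

$$F'=\beta P_iF',\qquad \phi_i'=\beta P_i\phi_i' .$$

The factors $\phi_j'$ with $j\ne i$ do not involve $x_i$, so $e(x)=\beta P_ie(x)$. The two cases together give $\sup|e|\le\beta\sup|e|$, whence $e=0$.

Thus $F'=\prod_j\phi_j'$ for every retirement reward. Since $F(x,\cdot)$ is Lipschitz and $F(x,K)=K$, integration yields (7). ∎

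## 5. RELATED FORMS OF THE PROBLEM

The problem without retirement is included. Suppose that all horizons are infinite. For $m<k$ we have $L_i\phi_i\ge k(1-\beta)+\beta m>m$, so every index is at least $k$. If $M<k$ the index rule therefore never retires, and so is optimal also among policies which are forbidden to retire.

The rule uses project $i$ only while $M_i>M$, and retires as soon as no such project remains. The theorem thus also confirms Whittle's conjecture $C$, that some "write-off" policy is optimal.

Whittle's supplementary Theorem 2 concerns superprocesses, in which each project offers a choice of procedures. That extension is not treated here.
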